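# Virtual Strong Group-Strategyproofness for Locating a Bridge Between Regions with Prelocated Facilities

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner connects two parallel lines by a bridge. Each line has one facility, and agents with private locations travel to the nearer facility. In this model, the known strong group-strategyproof (SGSP) mechanisms perform much worse than the known group-strategyproof (GSP) ones. We ask which mechanisms become SGSP, in expectation, after their output is changed with arbitrarily small probability. For anonymous mechanisms we give an exact answer: whenever a change of reports helps some agent, it must remove from the profile the location of some potential bridge user who is not helped.

This determines the power of anonymous SGSP mechanisms almost completely. For the maximum cost, the optimal deterministic ratio is 3, whereas randomized mechanisms achieve $1+\epsilon$ for every $\epsilon>0$ but cannot achieve 1. The best previous randomized ratio was 2. For the social cost with $n\ge m$ agents on the two lines, the optimal deterministic ratio is $1+2m$. The optimal randomized ratio lies in $[\rho,1+\rho]$, where $\rho=\frac{4mn}{3(m+n)}$ if $n\le 3m$ and $\rho=\frac{2m}{1+\sqrt{3m/n}}$ otherwise. For $m=n$ it equals $1+\frac{2n^2}{3n+1}$.

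## 1 Introduction

Facility location is the standard setting for approximate mechanism design without money [Procaccia and Tennenholtz, 2013]. A planner chooses a site from reported locations and wants a near-optimal outcome that agents cannot manipulate. When the facilities already exist, the planner may instead improve access to them.

Qin et al. [2026] study a bridge between two regions, each with its own facility. They consider two forms of resistance to collusion. GSP excludes deviations that benefit every member of a coalition. SGSP also excludes deviations that benefit some members and leave the others indifferent. For the maximum cost they find an exactly optimal GSP mechanism, but their SGSP mechanisms have ratio 3, or 2 with randomization.

The difference comes from agents with nothing to lose. A bridge is useful to at most one region, so agents in the other region can lie on behalf of its users at no cost. One might hope that a little randomness gives these agents a reason to be truthful. There are two obstacles. Some agents never use any bridge, so no lottery affects them. Moreover, the bridge is public, so a reward meant for one agent also reaches her neighbors.

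This paper addresses the following questions. Which mechanisms can be made SGSP by an arbitrarily rare change of their output? Is the optimal GSP mechanism one of them? What is the remaining cost of SGSP?

### 1.1 Related Work

**Facility Location with Prelocated Facilities.** Chan and Wang [2023] add a shortcut to a line, and Chan et al. [2025] reconnect a line cut by an obstacle. Z. Qin et al. [2024] locate a bridge that all agents must cross. We use the model of Qin et al. [2026], in which crossing is optional. Geng et al. [2026] extend it to optional preferences and study deterministic strategyproof mechanisms. To our knowledge, the SGSP bounds of Qin et al. [2026] are the best available.

**Strong Group-Strategyproofness.** With two alternatives and indifferent voters, SGSP leads to veto and consensus rules [Manjunath, 2012; Barberà et al., 2012]. Our deterministic characterization is an analogue for a continuum of bridge locations. Tang et al. [2020] study randomized GSP facility location in strictly convex spaces and observe that SGSP is more restrictive there.

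**Perturbations and Money Burning.** Implementing a rule up to a small probability is the idea of virtual implementation [Matsushima, 1988; Abreu and Sen, 1991]. The closest result in spirit is due to Escudé and Sinander [2020], who show that every strategyproof auction is close to a strictly strategyproof one. Their result concerns individual deviations with payments. For coalitions in our model, not every GSP mechanism can be repaired. We also treat a displaced bridge as a burnt payment, and we borrow the combination of lotteries and prices from Hartline and Roughgarden [2008]. Fullerton et al. [2025] use a related displacement for two facilities.

### 1.2 Our Results

Theorem 1 characterizes the anonymous mechanisms that are limits of anonymous SGSP mechanisms. The optimal GSP mechanism for the maximum cost is such a limit. No mechanism with a constant social-cost ratio is, once both populations are large.

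Table 1 gives the resulting bounds. Its middle row shows that the randomized ratios of Qin et al. are the best possible for lotteries over deterministic SGSP mechanisms. Our improvements therefore need incentives that hold in expectation.

| SGSP mechanisms | Maximum cost, previous | Maximum cost, here | Social cost, previous | Social cost, here |
|---|---|---|---|---|
| Deterministic | $[2,3]$ | $3$ | $[1+m,1+2m]$ | $1+2m$ |
| Lotteries over deterministic | $\le 2$ | $2$ | $\le 1+\frac{2mn}{m+n}$ | $1+\frac{2mn}{m+n}$ |
| Randomized | $[1,2]$ | $1$, not attained | $[1.1,1+\frac{2mn}{m+n}]$ | $[\rho,1+\rho]$; $1+\frac{2n^2}{3n+1}$ if $m=n$ |

*Table 1: The infimum approximation ratio of anonymous mechanisms, for $n\ge m$. Previous bounds are from Qin et al. [2026].*

## 2 Model

There are $n\ge1$ agents on a line $L_1$ with a facility at $1$, and $m\ge1$ agents on a parallel line $L_2$ with a facility at $0$. The reflection $z\mapsto1-z$ exchanges the lines, so we assume $n\ge m$. A bridge at $s\in\mathbb R$ gives agents at $x\in L_1$ and $y\in L_2$ the costs
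$$c_1(x,s)=\min\{|x-1|,\ |x-s|+|s|\},\qquad c_2(y,s)=\min\{|y|,\ |y-s|+|s-1|\}.$$

A mechanism $f$ maps an instance $P=(\mathbf x,\mathbf y)$ to a distribution over bridge locations, and agents minimize expected cost. As in Qin et al. [2026], **all mechanisms are anonymous**: permuting the reports on a line does not change the output.

A mechanism is *SGSP* if no coalition can change its reports so that some member's cost decreases and no member's cost increases. Agents report locations on their own lines, and some members may report truthfully. SGSP implies strategyproofness (SP), which is the case of one agent. We call $f$ *virtually SGSP* if, for every $\epsilon>0$, some SGSP mechanism is within total variation distance $\epsilon$ of $f$ on every instance.

The maximum cost $MC$ and the social cost $SC$ are the maximum and the sum of the agents' costs. A mechanism is an $r$-approximation if its expected objective is at most $r\cdot OPT$ on every instance, including those with $OPT=0$.

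**Notations.** An agent is *active* if she is at $x<\frac12$ on $L_1$ or at $y>\frac12$ on $L_2$, and *passive* otherwise. The *type* of an active agent consists of her line and the positive number $t=1-2x$ or $t=2y-1$. Write $\hat t=\min\{t,1\}$. Let $T(P)$ be the set of types in $P$, without multiplicities.

An instance is *contested* if both lines contain active agents. In that case $v$ and $w$ denote the largest types on $L_1$ and $L_2$. The instance $P(v,w)$ has one active agent on each line, with these types, and all other agents at their own facilities.

The *prices* of a bridge $s$ for the two lines are $p_1=-2s$ and $p_2=2s-2$. Either price determines $s$. Define the *gain*
$$g(t,p)=\text{length of }\big([0,t]\cap[p,p+1]\big).$$

**Lemma 1.** *The cost of a passive agent does not depend on $s$. An active agent of type $t$ on $L_\ell$ has cost $\frac{1+t}{2}-g(t,p_\ell)$.*

*Proof.* By reflection, consider $L_1$. If $x\ge\frac12$, then $|x-s|+|s|\ge x\ge|x-1|$. If $x<\frac12$, her own facility is at distance $1-x=\frac{1+t}2$. The saving $1-x-|x-s|-|s|$ equals $\min\{1,t-p_1\}$ for $s\le0$ and $\min\{t,1+p_1\}$ for $s>0$. Its positive part is $g(t,p_1)$. ∎

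We use the following consequences throughout.

- Agents on $L_1$ can gain only if $s<\frac12$, and agents on $L_2$ only if $s>\frac12$.
- The largest gain of type $t$ is $\hat t$, attained at price 0. Hence one of $s=0$ and $s=1$ is optimal for each objective.
- For $p\ge0$, the gain is nonincreasing in $p$, is at least $\hat t-p$, and is zero if $t\le p$.
- On a contested instance, $OPT\ge\frac12$ for both objectives. Moving the bridge changes each cost by at most 1.

## 3 Characterizations

Fix a mechanism $f$ and an ordered pair of instances $(P,P')$. A type in $T(P)$ is *helped* if its expected gain is larger under $f(P')$ than under $f(P)$, and *hurt* if it is smaller. It is *erased* if it does not belong to $T(P')$. Consider two conditions on the pair.

> **(S)** If some type is helped, then some erased type is hurt.
>
> **(V)** If some type is helped, then some erased type is not helped.

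### 3.1 SGSP Mechanisms

**Lemma 2.** *A mechanism is SGSP if and only if every pair satisfies (S).*

*Proof.* Suppose (S) holds, and a coalition changes $P$ to $P'$ to the benefit of a member. Then some erased type is hurt. Every agent of that type has changed her report, so the coalition contains an agent who loses.

Conversely, let $f$ be SGSP. We first show that duplicates do not matter. Suppose agents $i$ and $i'$ have the same type in $P$. Obtain $P^-$ by making $i'$ passive, and let $z\in T(P)=T(P^-)$.

If the true instance is $P^-$, then $i'$ is indifferent among all outcomes. She can form a coalition with an agent of type $z$ and produce $P$. Thus no type $z$ gains more at $P$ than at $P^-$.

This applies in particular to the type of $i$. So if the true instance is $P$, agent $i'$ loses nothing by producing $P^-$. Again she can form a coalition with an agent of type $z$, and hence no type $z$ gains more at $P^-$ than at $P$. All types in $T(P)$ therefore have equal gains at $P$ and $P^-$.

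Now take a pair $(P,P')$ with a helped type. By the preceding argument, we may assume that the active agents of $P$ have distinct types. By anonymity, we may permute $P'$ so that every active agent whose type is not erased reports truthfully. Consider the coalition of all passive agents, all agents of erased types, and one helped agent. It can produce $P'$, so one of its members loses. That member has an erased type. ∎

### 3.2 Virtually SGSP Mechanisms

The next lemma rewards any prescribed finite set of types and gives every other type strictly less than its own reward. The squared polynomial in the proof is the device used to show that cyclic polytopes are neighborly [Gale, 1963].

**Lemma 3.** *There is a positive function $H$ on $(0,\infty)$ with the following property. For every finite $A\subset(0,\infty)$, some distribution $D_A$ on prices in $[-1,\infty)$ satisfies*
$$\mathbf E_{p\sim D_A}[g(t,p)]\le H(t)\quad\text{for all }t>0,$$
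*with equality exactly when $t\in A$.*

*Proof.* For $\alpha>0$, $t\ge0$ and $p\ge-1$, put
$$\varphi(t)=\alpha\,t\,e^{-2t}\prod_{a\in A}(t-a)^2,\qquad \psi(p)=\sum_{k\ge1}\varphi''(p+k),\qquad \pi(p)=\tfrac12e^{-p-1}.$$
Since $\varphi''$ is a polynomial times $e^{-2t}$, we have $|\varphi''(t)|=O(\alpha e^{-t})$. We can therefore fix $\alpha$, depending only on $A$, so that $|\psi|\le\pi$. Then $\pi+\psi$ is nonnegative and has total mass at most 1. Let $D_A$ have this density, with the remaining mass at $p=-1$.

For $z>0$,
$$\int_{z-1}^z\psi(p)\,dp=\int_z^\infty\varphi''(u)\,du=-\varphi'(z).$$
Since $\varphi(0)=0$, it follows that
$$\mathbf E[g(t,p)]=\int_0^t\Pr[z-1\le p\le z]\,dz=H(t)-\varphi(t),\qquad H(t)=\int_0^t\!\int_{z-1}^z\pi(p)\,dp\,dz .$$
The function $H$ is positive and does not depend on $A$. On $(0,\infty)$, the function $\varphi$ is nonnegative and vanishes exactly on $A$. ∎

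**Mechanism 1** (denoted $h$)**.** Choose a line uniformly at random, and let $A$ be the set of types reported on it. Build the bridge whose price for that line is drawn from $D_A$.

The other line has price at most $-1$ and gains nothing. So under $h$, a type $t$ gains exactly $H(t)/2$ if it is reported, and strictly less otherwise. Consequently:

$$\text{under }h,\text{ no type is helped and every erased type is hurt.}\tag{1}$$

**Theorem 1.** *A deterministic or randomized mechanism $f$ is virtually SGSP if and only if every pair satisfies (V). In that case, $(1-\epsilon)f+\epsilon h$ is SGSP for every $\epsilon\in(0,1)$.*

*Proof.* Suppose a pair satisfies (V) for $f$, and some type is helped under the mixture. By (1), it is helped under $f$. Hence some erased type is not helped under $f$. By (1), that type is hurt under the mixture. The pair thus satisfies (S) for the mixture, and Lemma 2 gives sufficiency.

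Conversely, suppose a pair violates (V). Then some type is helped, and so is every erased type. These are finitely many strict inequalities between expected gains, and gains lie in $[0,1]$. They persist for every mechanism close enough to $f$ in total variation. Every such mechanism violates (S). ∎

**Example 1.** The majority rule of Qin et al. [2026, Mechanism 4] outputs 0 if $L_1$ has at least as many active agents as $L_2$, and 1 otherwise. It is GSP. For $m\ge2$, duplicating the active agent on $L_2$ in $P(1,1)$ helps her and erases nothing. So this rule is not virtually SGSP.

To preserve approximation ratios, we must not perturb instances with $OPT=0$. Given $f$ on contested instances, define $f^\epsilon$ as follows:

- If $L_2$ has no active agent, output 0.
- Else if $L_1$ has no active agent, output 1.
- Else run $(1-\epsilon)f+\epsilon h$.

**Lemma 4.** *Suppose all pairs of contested instances satisfy (V) for $f$, and let $\epsilon\in(0,1)$. Then $f^\epsilon$ is SGSP. If $f$ is an $r$-approximation on contested instances, then $f^\epsilon$ has ratio at most $r+2\epsilon$ for the maximum cost, or $r+2\epsilon(m+n)$ for the social cost, respectively.*

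*Proof.* We check (S). If $P$ is uncontested, all agents have their minimum costs, so no type is helped. If $P$ is contested and $P'$ is not, then some line has no active agent in $P'$ and gains nothing from $f^\epsilon(P')$. Its types in $P$ are erased, and they are hurt because $H>0$. If both instances are contested, the proof of Theorem 1 applies.

Uncontested instances are solved optimally. On a contested instance, any bridge exceeds the optimal maximum cost by at most $1\le2\,OPT$. It exceeds the optimal social cost by at most $m+n\le2(m+n)\,OPT$. ∎

### 3.3 Deterministic SGSP Mechanisms

Say that a line is *served* at an instance if each of its active agents has expected gain $\hat t$. A mechanism is *unanimous* if it outputs 0 when all agents report 0, and 1 when all report 1. A finite ratio for either objective implies unanimity, since these are the only outputs of cost zero on those instances.

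**Lemma 5.** *Under a unanimous SGSP mechanism, if no agent on one line gains, then the other line is served.*

*Proof.* Suppose no agent on $L_2$ gains. All agents can jointly report 0, which hurts nobody and serves $L_1$. By SGSP it helps nobody, so $L_1$ was already served. The other case is symmetric. ∎

**Proposition 1.** *Every deterministic unanimous SGSP mechanism favors a fixed line: on every contested instance, that line is served and the other line gains nothing.*

*Proof.* A single bridge benefits at most one line. By Lemma 5, exactly one line is served at each contested instance.

Suppose $L_2$ is served at $P(v,w)$, at price $p$. Then $[0,w]\subseteq[p,p+1]$ or $[p,p+1]\subseteq[0,w]$. In both cases every type $w'>\max\{0,w-1\}$ has positive gain at this price. Such a type could report $w$, so by SP the line $L_2$ is served at $P(v,w')$. Iterating, $L_2$ is served at $P(v,w')$ for all $w'>0$.

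Thus the line served at $P(v,w)$ does not depend on $w$. Symmetrically, it does not depend on $v$.

Finally, let $P$ be contested with largest types $v,w$. The pair $(P(v,w),P)$ erases nothing. By (S), the type that gains nothing at $P(v,w)$ also gains nothing at $P$. So the same line is served at $P$. ∎

## 4 Maximum Cost

We first describe a family of auctions in which each line bids its largest type.

**Mechanism 2** (auction with reserve $q\ge0$, slope $\sigma>0$ and cap $C\in\{1,\infty\}$)**.** On a contested instance, let $\bar v=\min\{v,C\}$ and $\bar w=\min\{w,C\}$.

- If $\bar v\ge q+\sigma\bar w$, then $L_1$ wins at price $q+\sigma\bar w$.
- Otherwise, $L_2$ wins at price $(\bar v-q)^+/\sigma$, where $z^+=\max\{z,0\}$.

The bridge is built at the location with the winner's price.

**Lemma 6.** *Suppose the auction helps a type on a pair $(P,P')$ of contested instances. Then that type's line wins at $P'$, and the largest type on the other line is smaller in $P'$ than in $P$. In particular, the pair satisfies (V).*

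*Proof.* Primes refer to $P'$. The helped type $t$ has positive gain at $P'$, so its line wins there at a price $p'<t$.

**Case 1.** The type is on $L_1$. Suppose $w'\ge w$. If $L_1$ wins at $P$, its price there is at most $p'$, so $t$ is not helped. If $L_1$ loses at $P$, then $\bar v<q+\sigma\bar w\le p'\le\bar v'\le C$. This gives $t\le v=\bar v<p'$. Both alternatives are contradictions.

**Case 2.** The type is on $L_2$. Suppose $v'\ge v$. If $L_2$ wins at $P$, again $t$ is not helped. Otherwise $\bar w\le(\bar v-q)/\sigma\le p'<\bar w'\le C$. This gives $t\le w=\bar w\le p'$, a contradiction.

The largest type of the other line in $P$ is therefore erased, and it gains nothing at $P'$. ∎

### 4.1 Randomized SGSP Mechanism for Maximum Cost

With $q=0$, $\sigma=1$ and $C=\infty$, the auction coincides on contested instances with the optimal GSP mechanism of Qin et al. [2026, Mechanism 1]. Call it $f_{MC}$.

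**Theorem 2.** *For every $\epsilon\in(0,1)$, the mechanism $f_{MC}^\epsilon$ is a randomized SGSP $(1+2\epsilon)$-approximation for the maximum cost.*

*Proof.* By Lemmas 4 and 6, it suffices that $f_{MC}$ is optimal. This was shown by Qin et al., and we include a short verification.

Say $v\ge w$; the other case is symmetric. Every bridge leaves one of the two largest types without gain, so $OPT\ge\frac{1+w}2$. When $L_1$ wins at price $w$, every type $t\le w$ on either line pays at most $\frac{1+w}2$. A type $t\in(w,w+1)$ pays $\frac{1+2w-t}2<\frac{1+w}2$. All remaining agents pay their minimum possible costs. ∎

### 4.2 Lower Bounds for Maximum Cost

**Theorem 3.** *No randomized SGSP mechanism has ratio exactly 1 for the maximum cost.*

*Proof.* Such a mechanism is unanimous and outputs an optimal location almost surely.

At $P(1,\frac12)$, every $s\ge\frac12$ has maximum cost 1, while $s=0$ has maximum cost $\frac34$. So $L_2$ gains nothing. By Lemma 5, $L_1$ is served, which for type 1 forces $s=0$.

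At $P(\frac14,\frac12)$, every $s\le\frac12$ has maximum cost $\frac34$, while $s=1$ has maximum cost $\frac58$. So the agent of type $\frac14$ gains nothing. By reporting type 1 she gains $\frac14$, contradicting SP. ∎

**Theorem 4.** *Every deterministic SGSP mechanism has ratio at least 3 for the maximum cost. Every lottery over deterministic SGSP mechanisms has ratio at least 2.*

*Proof.* If the ratio is finite, almost every mechanism in the lottery is unanimous, and Proposition 1 applies. Let $\beta$ be the probability that $L_1$ is favored.

At $P(\delta,2)$ with small $\delta>0$, the optimum is $\frac{1+\delta}2$, and favoring $L_1$ costs $\frac32$. Letting $\delta\to0$, the ratio is at least $1+2\beta$. By reflection, it is at least $1+2(1-\beta)$. The larger bound is at least 2, and it equals 3 if $\beta\in\{0,1\}$. ∎

Both bounds match the ratios obtained by Qin et al. [2026]. The ratio 3 is achieved by the *priority rule*, which builds at price 0 for a fixed line unless that line has no active agent, and otherwise at price 0 for the other line. The ratio 2 is achieved by choosing the fixed line uniformly.

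## 5 Social Cost

**Theorem 5.** *Every deterministic SGSP mechanism has ratio at least $1+2m$ for the social cost. Every lottery over deterministic SGSP mechanisms has ratio at least $1+\frac{2mn}{m+n}$.*

*Proof.* Define $\beta$ as in Theorem 4. Put all $m$ agents of $L_2$ at 1. Give one agent on $L_1$ a small type $\delta$, and put the others at their facility. The optimum is $\frac{1+\delta}2$, and favoring $L_1$ costs $m+\frac{1-\delta}2$. So the ratio is at least $1+2m\beta$. Symmetrically, it is at least $1+2n(1-\beta)$. Minimizing the larger bound over $\beta\in\{0,1\}$, or over $\beta\in[0,1]$, proves the two claims. ∎

These bounds match Mechanisms 6 and 7 of Qin et al. [2026]. We now show that general randomized mechanisms do better.

### 5.1 Randomized SGSP Mechanism for Social Cost

Set
$$\sigma=\sqrt{m/n},\qquad\theta=\min\{1,\sqrt3\,\sigma\},\qquad \rho=\frac{2m}{1+\frac\theta2+\frac{3\sigma^2}{2\theta}}=\begin{cases}\dfrac{4mn}{3(m+n)},&n\le3m,\\[2mm]\dfrac{2m}{1+\sqrt{3m/n}},&n\ge3m.\end{cases}$$
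Note that $\frac{2m}3\le\rho<\frac{2mn}{m+n}$. Let $q=\theta-\sigma\ge0$, $\kappa=\frac{\rho}{2m}$ and $b=1-\kappa(1+\theta)$. Checking the two values of $\theta$ gives
$$b=\tfrac\kappa2(3\sigma^2-\theta^2)\ge0.\tag{2}$$

**Mechanism 3** (denoted $f_{SC}$)**.** On a contested instance:

- With probability $\kappa$, output 0.
- With probability $b$, output 1.
- With probability $\kappa\sigma$, run the auction with reserve $q$, slope $\sigma$ and cap 1.
- With probability $\kappa q$, make an *offer*. Draw $\tau$ uniformly from $[0,q]$. If $v\ge\tau$, build at price $\tau$ for $L_1$; otherwise output 1.

The offers let $L_1$ secure shares of probability at rising prices before the auction starts, much like clinching [Ausubel, 2004].

**Theorem 6.** *For every $\epsilon\in(0,1)$, the mechanism $f_{SC}^\epsilon$ is a randomized SGSP $(1+\rho+2\epsilon(m+n))$-approximation for the social cost.*

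*Proof.* We first verify (V) on contested pairs $(P,P')$. A type $t$ of $P$ on $L_1$ gains $\kappa\int_0^qg(t,\tau)\,d\tau$ from the offers at $P$, because $g(t,\tau)=0$ for $\tau>v$. It gains no more from them at $P'$. A type $t$ on $L_2$ gains $\kappa(q-v)^+\hat t$ from the offers at $P$, and $\kappa(q-v')^+\hat t$ at $P'$.

**Case 1.** Some type on $L_1$ is helped. Then the auction helps it. By Lemma 6, $w'<w$ and $L_1$ wins at $P'$, so $v'\ge q$. Type $w$ is erased, and at $P'$ it gains nothing from the auction or the offers. Hence it is not helped.

**Case 2.** Only types on $L_2$ are helped. Such a type is helped by the auction or by the offers, and either possibility implies $v'<v$. Type $v$ is erased and is not helped.

By Lemma 4, it remains to show that $f_{SC}$ has ratio at most $1+\rho$ on contested instances. Call $\hat t$ minus the expected gain an agent's *shortfall*.

In the auction, the shortfall on $L_1$ is at most $q+\sigma\hat w$. If $L_1$ wins, this is its price, and if $L_1$ loses, it exceeds $\hat v\ge\hat t$. Likewise, the shortfall on $L_2$ in the auction is at most $(\hat v-q)^+/\sigma$.

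Using (2), the total shortfall of an active agent on $L_1$ is at most
$$b+\frac{\kappa q^2}2+\kappa\sigma(q+\sigma\hat w)=b+\frac\kappa2(\theta^2-\sigma^2)+\kappa\sigma^2\hat w=\kappa\sigma^2(1+\hat w).$$
Since $q\le1$, that of an active agent on $L_2$ is at most
$$\kappa+\kappa\min\{v,q\}+\kappa(\hat v-q)^+=\kappa(1+\hat v).$$

Let $ALG$ be the expected social cost of $f_{SC}$. At $s=0$, the line $L_2$ gains nothing, so $SC(0)\ge\frac{1+\hat w}2$. Since $n\kappa\sigma^2=\rho/2$,
$$ALG\le SC(0)+\tfrac\rho2(1+\hat w)\le(1+\rho)\,SC(0).$$
Similarly, $m\kappa=\rho/2$ gives $ALG\le(1+\rho)\,SC(1)$. One of these two locations is optimal. ∎

### 5.2 Lower Bound for Social Cost

Let $f$ be a randomized SGSP mechanism with ratio $r$. For $v,w\in(0,1]$, let $U_\ell(v,w)$ be the expected gain of the active agent on $L_\ell$ at $P(v,w)$. Set $U_1(0,w)=U_2(v,0)=0$. Let $X_1(v,w)$ and $X_2(v,w)$ be the probabilities that $s<\frac12$ and $s>\frac12$ at this instance. Then $X_1+X_2\le1$.

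The gain on $L_1$ is 1-Lipschitz in the type and vanishes unless $s<\frac12$. Since type $v'$ could report $v$, and since $g(0,p)=0$,
$$U_1(v,w)-U_1(v',w)\le(v-v')X_1(v,w)\qquad(0\le v'\le v\le1).\tag{3}$$
The analogous inequality holds for $U_2$ in its second argument.

Now modify $P(1,w)$ by giving all $n$ agents on $L_1$ type 1. The set of types is unchanged. By (S), applied in both directions, the gains are unchanged too. The new instance has optimum at most $\frac{1+w}2$. This and the reflected argument give
$$\begin{aligned}n\big(1-U_1(1,w)\big)+\tfrac{1+w}2-U_2(1,w)&\le r\,\tfrac{1+w}2,\\ m\big(1-U_2(v,1)\big)+\tfrac{1+v}2-U_1(v,1)&\le r\,\tfrac{1+v}2.\end{aligned}\tag{4}$$

**Theorem 7.** *Every randomized SGSP mechanism has ratio at least $\rho$ for the social cost.*

*Proof.* Let $v_i=i\theta/K$ and $w_j=j/K$ for $1\le i,j\le K$. Summing (3) along these grids gives
$$U_1(1,w_j)\le1-\theta+\frac\theta K\sum_iX_1(v_i,w_j),\qquad U_2(v_i,1)\le\frac1K\sum_jX_2(v_i,w_j).$$
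Because $X_1+X_2\le1$,
$$\frac1K\sum_j\big(1-U_1(1,w_j)\big)+\frac\theta K\sum_i\big(1-U_2(v_i,1)\big)\ge\theta.$$
In (4), the terms $\frac{1+w}2-U_2$ and $\frac{1+v}2-U_1$ are costs and hence nonnegative. Drop them, substitute the resulting bounds, and let $K\to\infty$. We obtain
$$\theta\le\frac{3r}{4n}+\frac{\theta r}{2m}\Big(1+\frac\theta2\Big)=\frac{\theta r}\rho .\qquad∎$$

By taking limits, the same bound holds for virtually SGSP mechanisms.

### 5.3 Equal Populations

**Mechanism 4** (for $m=n$)**.** On a contested instance, output each of 0 and 1 with probability $a=\frac n{3n+1}$. With the remaining probability $\gamma=\frac{n+1}{3n+1}$, run the auction with reserve 0, slope 1 and cap 1.

**Theorem 8.** *For $m=n$, the infimum social-cost ratio of randomized SGSP mechanisms is $1+\frac{2n^2}{3n+1}$.*

*Proof.* Mechanism 4 satisfies (V) on contested pairs by Lemma 6. Each active agent on $L_1$ has shortfall at most $a+\gamma\hat w$, and type $w$ gains at least $a\hat w$. Therefore
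$$ALG-SC(0)\le na+(n\gamma-a)\hat w=\frac{n^2}{3n+1}(1+\hat w)\le\frac{2n^2}{3n+1}\,SC(0).$$
The same holds with $SC(1)$. Lemma 4 gives the upper bound.

For the lower bound, use the notation of Section 5.2 and symmetrize:
$$U(v,w)=\tfrac12\big(U_1(v,w)+U_2(w,v)\big),\qquad X(v,w)=\tfrac12\big(X_1(v,w)+X_2(w,v)\big).$$
Then $U$ and $X$ satisfy (3), and $X(v,w)+X(w,v)\le1$. Put $\lambda=1/n$ and $\eta=\frac{r-1}{2n}$. Averaging the inequalities (4) gives
$$1-U(1,w)-\lambda U(w,1)\le\eta(1+w).\tag{5}$$

For $1\le i,j\le K$, let $d_{ij}=K\big(U(\frac iK,\frac jK)-U(\frac{i-1}K,\frac jK)\big)$. By (3), $d_{ij}\le X(\frac iK,\frac jK)$. Hence $d_{ij}\le1$ and $d_{ij}+d_{ji}\le1$. Also by (3),
$$\sum_{i>k}d_{ij}\le(K-k)\,X\big(1,\tfrac jK\big)\le(K-k)(1-d_{jK}).\tag{6}$$

Choose positive weights with sum 1 and $\mu_j=(1+\frac\lambda{K-j})\mu_{j+1}$ for $j<K$. They are decreasing. Let $R_j=\sum_{i>j}\mu_i$ and $E=\sum_jj\mu_j$, so that $\sum_jR_j=E-1$. Downward induction on $j$ gives
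$$(K-j)\mu_j=(1+\lambda)R_j.\tag{7}$$
Summing (7) yields $K-E=(1+\lambda)(E-1)$. Thus $E/K\to\frac1{2+\lambda}$ as $K\to\infty$.

We next bound the weighted gains. First,
$$K\sum_j\mu_jU\big(1,\tfrac jK\big)=\sum_{i,j}\min\{\mu_i,\mu_j\}\,d_{ij}+\sum_j\sum_{i>j}(\mu_j-\mu_i)\,d_{ij}.$$
Since $d_{ij}+d_{ji}\le1$, the first sum is at most $\frac12\sum_j(2j-1)\mu_j=E-\frac12$. For the second sum, (6) and (7) give
$$\sum_{i>j}(\mu_j-\mu_i)d_{ij}=\sum_{k=j}^{K-1}(\mu_k-\mu_{k+1})\sum_{i>k}d_{ij}\le(1-d_{jK})\sum_{i>j}(\mu_j-\mu_i)=\lambda R_j(1-d_{jK}).$$
Second,
$$K\sum_j\mu_jU\big(\tfrac jK,1\big)=\sum_jd_{jK}(R_j+\mu_j)\le1+\sum_jd_{jK}R_j.$$
When we add $\lambda$ times this bound to the first, the terms containing $d_{jK}$ cancel:
$$K\sum_j\mu_j\Big(U\big(1,\tfrac jK\big)+\lambda U\big(\tfrac jK,1\big)\Big)\le E-\tfrac12+\lambda(E-1)+\lambda\le(1+\lambda)E.$$

Averaging (5) with the weights $\mu_j$ now gives $1-(1+\lambda)E/K\le\eta(1+E/K)$. Letting $K\to\infty$, we obtain $\eta\ge\frac1{3+\lambda}$. This is $r\ge1+\frac{2n^2}{3n+1}$. ∎

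## 6 Conclusions and Open Problems

For anonymous bridge location mechanisms, replacing "hurt" by "not helped" in the characterization of SGSP describes exactly the limits of SGSP mechanisms. A rare perturbation can give each reported active type a strict reason to stay in the profile. It cannot discipline passive agents or duplicates. As a result, SGSP costs arbitrarily little for the maximum cost, which depends only on the set of locations. For the social cost, which depends on multiplicities, it forces a ratio linear in the smaller population.

For $m\ne n$, our randomized social-cost bounds leave an additive gap of 1, and the exact value is open. Our perturbation also gives only weak deterrents, of size at most $\epsilon$, so one may ask what survives when agents ignore small losses. Finally, the proof of Theorem 1 uses only bounded gains, the existence of passive reports, and a mechanism with property (1). It would be interesting to know which other location problems admit such a mechanism.
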